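# On generalized Newton methods for randomly perturbed operator inclusions in \(\mathbb R^d\): dimension and accuracy cost additively

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving \(p\in F(x)+G(x)+T(x)\) in \(\mathbb R^d\), where \(F\) is differentiable, \(G\) is maximal monotone, \(T\) is Lipschitzian and \(p\) is random. The cost is the number of evaluations of the normal map \(\Phi\) of the generalized Newton method with a frozen derivative. No semismoothness is assumed. Put \(\lambda=\ln(1/\varepsilon)\).

Suppose that \(\Phi\) is monotone and 2-Lipschitz, that \(p\) has density at most \(\sigma^{-d}\) with \(\sigma\le1\), and that \(\Phi(u)=p\) is solvable in the unit ball. We give a randomized method that reaches residual \(\varepsilon\) at expected cost
\[
O\big((d\ln(2/\sigma))^{23}+\lambda/\ln\lambda\big).
\]
The constant is absolute and no condition number appears, so the product \(d\lambda\) of cutting-plane methods is replaced by a sum. For small \(\sigma\) and \(\varepsilon\), the second term is optimal, and the first cannot be lowered below order \(d\ln(1/\sigma)/\ln(2d)\).

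When \(I-\Phi\) is a contraction with a fixed factor and \(p\) is Gaussian, we also prove that superlinear convergence can begin after about \(d\) evaluations, up to logarithmic factors, and in general no earlier.

*Mathematics Subject Classification.* Primary 49M15; Secondary 47H05, 65Y20.

*Keywords.* Generalized Newton method, maximal monotone operators, Lipschitzian mappings, smoothed complexity, entropy.

## 1. Introduction

Let \(H=\mathbb R^d\) with the Euclidean inner product and the standard basis \(e_1,\dots,e_d\), and let \(B_r[x]\) be the closed ball of radius \(r\) about \(x\). For a matrix \(M\), we write \(\|M\|\), \(\|M\|_F\) and \(\operatorname{sym}M\) for its operator norm, Frobenius norm and symmetric part. The letters \(\xi,\xi',\zeta,\zeta'\) denote independent standard Gaussian vectors.

For a Lipschitz map \(f\), put \(f_s(y)=\mathbb Ef(y+s\xi)\). Then \(f_s'(y)=\mathbb Ef'(y+s\xi)\) and \(\|f_s(y)-f(y)\|\le\operatorname{Lip}(f)s\sqrt d\). We shall often use the total variation estimate
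\[
d_{TV}\big(\mathcal N(a,s^2I),\mathcal N(b,s^2I)\big)\le\frac{\|a-b\|}{2s}.\tag{1}
\]

Let \(D\subseteq H\) be closed and convex, \(F:D\to H\) differentiable, \(T:D\to H\) Lipschitzian and \(G:H\to2^H\) maximal monotone. Our problem is:
\[
\text{find }x\in D\text{ such that }p\in Fx+Gx+Tx.\tag{2}
\]
Suppose that \(F'_{x_0}+G\) is maximal monotone and strongly monotone with constant \(\mu>0\). Then \(R=(F'_{x_0}+G)^{-1}\) is \(1/\mu\)-Lipschitz on \(H\). The generalized Newton method with a frozen derivative is
\[
x_{n+1}=R(F'_{x_0}x_n-Fx_n-Tx_n+p).\tag{3}
\]

**Definition 1.1.** (cf. [16]) Let \(P_D\) be the projection onto \(D\). The *normal map* of (2) is
\[
\Phi=I-S,\qquad S=(F'_{x_0}-F-T)P_DR .
\]
A point \(u\) is an *\(\varepsilon\)-solution* if \(\|\Phi(u)-p\|\le\varepsilon\). We always write \(\lambda=\ln(1/\varepsilon)\) and assume \(\lambda\ge3\).

If \(x^*\) solves (2), then \(u^*=(F'_{x_0}-F-T)x^*+p\) satisfies \(\Phi(u^*)=p\) and \(Ru^*=x^*\). Conversely, if \(x=Ru\in D\), then \(\Phi(u)\in Fx+Gx+Tx\). One evaluation of \(\Phi\) costs one step of (3), and (3) corresponds to the iteration \(u\mapsto Su+p\).

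**Definition 1.2.** A *method* is given \(p\) and the parameters of the problem class, but not \(\Phi\). It evaluates \(\Phi\) at adaptively chosen points, using exact real arithmetic and random numbers, and returns a point. Its *cost* \(N\) is the number of evaluations.

Here are three cases in which \(\Phi\) is monotone and 2-Lipschitz.

1. Let \(F'_{x_0}-F-T\) be \(\gamma\mu\)-Lipschitz on \(D\), with \(\gamma\le1\). Then \(S\) is \(\gamma\)-Lipschitz.
2. Let \(D=H\), \(F=I\) and \(T=-I\). Then (2) is \(p\in Gx\) for an arbitrary maximal monotone \(G\), and \(S\) is its resolvent.
3. Let \(D=H\), \(F=I\) and \(G=0\). Then \(\Phi=I+T\) may be any monotone 2-Lipschitz map, such as the gradient of a smooth convex function after scaling.

Uko [21] analysed the generalized Newton method for \(T=0\). Sahu and Singh [17] admitted a Lipschitzian \(T\). Their Kantorovich-type hypotheses give case 1 on a ball with \(\gamma<1\), and their S-iteration with parameter \(a\in(0,1)\) contracts by the factor \(\gamma(1-a+a\gamma)\) per two evaluations. Their aim was to converge faster without inverting a new linearized inclusion. We ask how far this aim can be carried when \(G\) and \(T\) have no smoothness.

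The classical cost bounds in this generality are products: \(O(\lambda/(1-\gamma))\) for fixed point iterations, and \(O(d\lambda)\) for cutting-plane methods [12]. In large dimension, no deterministic method improves the factor \(\gamma\) in the worst case, even with derivatives of higher order [9]. Superlinear convergence is usually proved under semismoothness or strict differentiability assumptions [2, 6, 10, 15, 20]. The average-case result of [13] concerns smooth scalar equations.

Lipschitzian and monotone maps are differentiable almost everywhere (see [11]), which suggests taking \(p\) at random, as in smoothed analysis [19]. Differentiability, however, does not say when fast convergence begins. Our purpose is to bound this time uniformly over all operators, polynomially in the dimension and in the *logarithm* of the size of the perturbation. To our knowledge, no such bound has been published.

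The first algorithm learns a metric, computes one difference matrix in that metric, and keeps it frozen for many steps. It uses the ellipsoid procedure \(\operatorname{Cut}(c,r,t)\) of Lemma 2.1, which returns a \(t\)-solution whenever \(B_r[c]\) contains a solution. Let \(J_V(z,r)\) be the matrix with columns
\[
r^{-1}V^{\top}\big(\Phi(z+rVe_i)-\Phi(z)\big),\qquad i=1,\dots,d.
\]

**Algorithm 1.3.** Let \(\Lambda_0\) be a large absolute constant. Given \(\sigma\in(0,1]\) and \(\varepsilon\), let \(\Lambda\) be the least integer such that \(\Lambda\ge\max\{\Lambda_0,d\ln(90/\sigma)\}\) and \(\Lambda^{23}\ln\Lambda\ge2\lambda\). Put
\[
Q=e^\Lambda,\quad\alpha=Q^{-9},\quad n=\Lambda^2,\quad m=\Lambda^{21},\quad t_k=\Lambda^{-kn/2}.
\]
Start with \(u_1=\operatorname{Cut}(0,1,t_1)\). For \(k=1,\dots,m\), put
\[
s=t_{k-1},\quad s'=t_{k+3},\quad\tau^2=s^2-s'^2,\quad r_j=Q^5\Lambda^{-j}t_k,
\]
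and perform the following cycle. The vectors \(\omega,\omega_j\) are fresh uniform samples from \(B_1[0]\).

(i) Draw \(Y\sim\mathcal N(u_k,s^2I)\) and put \(V=I/2\). Repeat \(7\Lambda\) times: draw \(Z\sim\mathcal N(Y,\tau^2I)\) and replace \(V\) by
\[
V\big(\operatorname{sym}J_V(Z,r_0)+\alpha V^\top V+\tfrac18I\big)^{-1/2}.
\]

(ii) Put \(v_0=u_k\) and \(J=J_V(v_0+dr_0V\omega,r_0)\). For \(j=0,\dots,n-1\), put
\[
z_j=v_j+dr_jV\omega_j,\qquad v_{j+1}=z_j-VJ^{-1}V^\top(\Phi(z_j)-p).
\]

(iii) If these steps are defined and \(v_n\) is a \(t_{k+1}\)-solution, put \(u_{k+1}=v_n\). Otherwise the cycle *fails*, and \(u_{k+1}=\operatorname{Cut}(u_k,Q^4t_k,t_{k+1})\).

Return \(u_{m+1}\) if it is an \(\varepsilon\)-solution, and \(\operatorname{Cut}(0,1,\varepsilon)\) otherwise.

The second algorithm is for the contractive case treated in [17]. It inverts no further matrix.

**Algorithm 1.4.** Let \(S\) be \(\gamma\)-Lipschitz with \(\gamma<1\). Given \(\rho\in(0,\frac12]\) and \(m\ge1\), put
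\[
\kappa=\frac1{1-\gamma},\quad\rho'=\frac\rho{4\kappa},\quad L=\lceil\log_2(md)\rceil+1,\quad t_k=8^{-L}\rho^k.
\]
For each generation \(i=0,\dots,L-1\), divide \(\{0,\dots,m-1\}\) into consecutive blocks of length \(2^i\), the last one possibly shorter. Each block \(K\) carries a matrix \(X_K\), initially zero. Iterate \(u\mapsto Su+p\) from \(0\) until a \(t_0/\kappa\)-solution \(u_0\) is found. For \(k=0,\dots,m-1\), draw a standard Gaussian \(\xi_k\) and put
\[
g_k=\tfrac12\big[\Phi(u_k+\sqrt L\,t_k\xi_k)+\Phi(u_k-\sqrt L\,t_k\xi_k)\big]-p,\qquad v_k=u_k-\sum_{K\ni k}X_Kg_k .
\]
If \(v_k\) is a \(t_{k+1}/\kappa\)-solution, put \(u_{k+1}=v_k\). Otherwise the step is *rejected*. In that case obtain \(u_{k+1}\) from \(u_k\) by \(\lceil\kappa\ln(8\kappa/\rho)\rceil\) iterations of \(u\mapsto Su+p\), and add
\[
\frac{\rho'}{16Lt_k}\,\frac{v_k-u_{k+1}}{\|v_k-u_{k+1}\|}\,g_k^\top
\]
to each of the \(L\) matrices \(X_K\) with \(k\in K\).

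Several ideas below come from earlier work. That Lipschitz maps are nearly affine at most scales is the theme of Dorronsoro [4] and, with Gaussian smoothing, of Hytönen and Naor [8]. Revealing a random vector through Gaussian observations is Eldan's localization [5], and entropy is summed over scales in, for example, [7]. Step (i) is related to Shor's space dilation [18], and Lemma 2.4 is a discrete Korn inequality. Algorithm 1.4 combines a Broyden-type update [1] with the perceptron argument [14] and the dyadic blocks of online learning [3]. The lower bounds adapt the chain and maximum-norm constructions of oracle complexity [9, 12].

The main new ingredient is Lemma 2.3. It measures the nonlinearity of a monotone map in the map's own local metric, so that only the logarithm of the conditioning matters.

## 2. Convergence analysis

Up to and including Theorem 2.6, \(\Phi:H\to H\) is any monotone 2-Lipschitz map, the parameters are those of Algorithm 1.3, and \(C\) denotes absolute constants. We use freely that \(d\le\Lambda\), and that \(\Lambda^{-n/2}\) is smaller than any fixed power of \(1/Q\) when \(\Lambda_0\) is large.

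We begin with some lemmas. If \(g=\Phi(w)-p\), \(w'=w-g/4\) and \(g'=\Phi(w')-p\), then \(\|g'-g\|\le\|g\|/2\). Hence we have the usual extragradient estimates
\[
\langle g',w-w'\rangle\ge\tfrac18\|g\|^2,\qquad\|g'\|\le\tfrac32\|g\|.\tag{4}
\]

**Lemma 2.1.** *There is a procedure \(\operatorname{Cut}(c,r,t)\) of cost at most \(Cd^2\ln(2+r/t)\) that returns a \(t\)-solution whenever \(B_r[c]\) contains a solution \(u^*\).*

*Proof.* Run the ellipsoid method from \(B_{r+t}[c]\). At a centre \(w\), stop if \(\|g\|\le t\). Otherwise monotonicity and (4) give
\[
\langle g',w-u^*\rangle\ge\tfrac18\|g\|^2\ge\tfrac t{12}\|g'\|.
\]
Thus the half-space \(\{u:\langle g',u-w\rangle\le0\}\) contains \(B_{t/12}[u^*]\). Each such cut multiplies the volume of the ellipsoid by at most \(e^{-1/(2d+2)}\), which bounds the number of cuts. If this bound is exceeded, return \(c\). \(\square\)

Let \(E\) be the event that \(\Phi(u)=p\) has a solution \(u^*\in B_1[0]\). Call \(p\) *regular* if, in addition,
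\[
\|\Phi(u)-p\|\ge Q^{-4}\min\{1,\|u-u^*\|\}\qquad\text{for all }u\in H.\tag{5}
\]
The solution is then unique.

**Lemma 2.2.** *If \(p\) has density at most \(\sigma^{-d}\), then \(\mathbb P(E,\ p\text{ is not regular})\le2/Q\).*

*Proof.* Let \(u\) violate (5), and put \(r=\min\{1,\|u-u^*\|\}\) and \(a=r/Q^2\). Consider a point \(w=(1-\theta)u^*+\theta u\) with \(\theta\ge0\) and \(\|w-u^*\|\le r\). In the notation of (4), we have \(\|w'-w\|\le\frac12\|w-u^*\|\), and so \(\|w'-u\|\le\|u-u^*\|\). Monotonicity gives
\[
\langle g',u^*-w'\rangle\le0,\qquad\langle g',u-w'\rangle\le Q^{-4}r\|u-u^*\|.
\]
Combining these with weights \(1-\theta\) and \(\theta\), we get \(\|g\|^2/8\le a^2\).

Therefore the open \(a\)-neighbourhood of this segment is mapped into the open ball of radius \(5a\) about \(p\). The neighbourhood lies in \(B_3[0]\) and contains at least \(Q^2/2\) disjoint open balls of radius \(a\).

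Let \(\nu\) be the image under \(\Phi\) of Lebesgue measure on \(B_3[0]\). Its mass is at most \(6^d\), and its maximal function at \(p\) is at least \(5^{-d}Q^2/2\). By the Hardy–Littlewood inequality with constant \(3^d\), such points \(p\) occupy volume at most \(2\cdot90^d/Q^2\). Finally, \((90/\sigma)^d\le Q\). \(\square\)

Define
\[
P_s(y)=\alpha I+\operatorname{sym}\Phi_s'(y),\qquad\text{so that}\qquad\alpha I\preceq P_s(y)\preceq3I .
\]
We write \(h\) for differential entropy.

**Lemma 2.3.** *Let \(U\) be a random vector in \(B_1[0]\) with density at most \(Q^2\). For \(0<s\le1\), put*
\[
\mathcal E(s)=2h(U+s\xi)+\frac1{2d}\,\mathbb E\ln\det P_s(U+s\xi).
\]
*For \(0<s'<s\le1\) and \(\tau^2=s^2-s'^2\), put*
\[
Y'=U+s'\xi',\quad Y=Y'+\tau\zeta,\quad Z=Y+\tau\zeta',\quad X=P_s(Y)^{-1/2}P_{s'}(Z)P_s(Y)^{-1/2}.
\]
*Then*
\[
d_{TV}\big((Y,Y'),(Y,Z)\big)^2+\frac1{2d}\,\mathbb E\|X^{1/2}-I\|_F^2\le\mathcal E(s)-\mathcal E(s')\le11\Lambda .
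\]

*Proof.* Let \(q\), \(q'\) and \(\phi\) be the densities of \(Y\), \(Y'\) and \(\tau\zeta\). The pairs \((Y,Y')\) and \((Y,Z)\) have densities \(q'(z)\phi(y-z)\) and \(q(y)\phi(y-z)\). So the relative entropy of the first with respect to the second is \(\Gamma=h(Y)-h(Y')\). Pinsker's inequality bounds the squared total variation distance by \(\Gamma\).

The semigroup property of Gaussian smoothing gives \(\mathbb E[X\mid Y]=I\). By the arithmetic–geometric mean inequality,
\[
\mathbb E(\det X)^{1/(2d)}\le\frac1d\,\mathbb E\operatorname{tr}X^{1/2}=1-\frac1{2d}\,\mathbb E\|X^{1/2}-I\|_F^2 .
\]
Apply the entropy inequality \(\mathbb E\psi(Y,Y')\le\Gamma+\ln\mathbb Ee^{\psi(Y,Z)}\) to the bounded function
\[
\psi(y,z)=\frac1{2d}\big(\ln\det P_{s'}(z)-\ln\det P_s(y)\big).
\]
This yields
\[
\frac1{2d}\,\mathbb E\|X^{1/2}-I\|_F^2\le\Gamma+\frac1{2d}\,\mathbb E\big[\ln\det P_s(Y)-\ln\det P_{s'}(Y')\big].
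\]
Adding the two estimates proves the first inequality.

For the second, the density bound gives \(h(Y')\ge-2\Lambda\), and \(\mathbb E\|Y\|^2\le2d\) gives \(h(Y)\le\frac d2\ln(4\pi e)\le\Lambda\). The determinant term of \(\mathcal E\) changes by at most \(\frac12\ln(3/\alpha)\le5\Lambda\). \(\square\)

Lemma 2.3 controls only symmetric parts. The next lemma recovers the skew part.

**Lemma 2.4.** *Let \(f:H\to H\) be a random map with \(f(0)=0\), and let \(\ell\in\mathbb N\). Suppose that*
\[
\mathbb E|\langle f(y)-f(y'),y-y'\rangle|\le\beta r^2
\]
*whenever \(2^{-\ell}\bar r\le r\le\bar r\) and \(y,y'\in B_r[0]\) are nonrandom. Let \(M_r\) have columns \(f(re_i)/r\), and let \(W\) be the skew part of \(M_{\bar r}\). Then, for such \(r\) and \(y\),*
\[
\mathbb E\|\operatorname{sym}M_r\|\le2\beta d^2,\qquad\mathbb E\|f(y)-Wy\|\le9\beta d(\ell+d)r .
\]

*Proof.* The expression
\[
\langle f(y),y'\rangle+\langle f(y'),y\rangle=\langle f(y),y\rangle+\langle f(y'),y'\rangle-\langle f(y)-f(y'),y-y'\rangle
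\]
has expected absolute value at most \(3\beta r^2\). Taking \(y=re_j\) and \(y'=re_i\) proves the first estimate. Taking only \(y'=re_i\) gives
\[
\mathbb E\|f(y)+M_r^\top y\|\le3\beta dr.\tag{6}
\]
Apply (6) at the radii \(r\) and \(r/2\) to a vector of norm \(r/2\). By homogeneity,
\[
\mathbb E\|(M_r-M_{r/2})^\top y\|\le9\beta d\|y\|\qquad\text{for every }y.
\]
Now use (6) at the radius \(2^{-j}\bar r\in[r,2r)\), add at most \(\ell\) of these differences, and note that \(W=-M_{\bar r}^\top+\operatorname{sym}M_{\bar r}\). The total is at most \((6d+9d\ell+2d^2)\beta r\). \(\square\)

**Lemma 2.5.** *Let \(p\) have density at most \(\sigma^{-d}\) and be regular with probability at least \(1/Q\). Conditionally on regularity, cycle \(k\) of Algorithm 1.3 fails with probability at most*
\[
C\Lambda^{15/2}\ln\Lambda\,\big(\sqrt{\Delta_k}+1/Q\big),
\]
*where \(\Delta_k\ge0\) and \(\sum_k\Delta_k\le44\Lambda\).*

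*Proof.* We condition on regularity throughout. Since \(\Phi\) increases volumes by at most \(2^d\), the vector \(U=u^*\) has density at most \(Q(2/\sigma)^d\le Q^2\). Put \(\Delta_k=\mathcal E(t_{k-1})-\mathcal E(t_{k+3})\). Lemma 2.3 and telescoping give the stated properties of \(\Delta_k\).

By Lemma 2.1, (5) and induction, \(u_k\) is a \(t_k\)-solution and \(\|u_k-u^*\|\le Q^4t_k\). By (1), drawing \(Y\) around \(u^*\) instead of \(u_k\) changes the failure probability by at most \(1/Q\). We may therefore take \(Y,Y',Z,X\) as in Lemma 2.3, with their Gaussian noises independent of all other randomness. Put
\[
P=P_s(Y),\qquad\delta^2=\mathbb E\big[\|X^{1/2}-I\|_F^2\mid Y\big],\qquad\beta=8\delta+1/Q .
\]
Then
\[
\mathbb E\beta\le8\sqrt{2d\Delta_k}+1/Q.\tag{7}
\]

*Step 1: the hypothesis of Lemma 2.4.* Fix \(Y\) and a matrix \(V\) with \(V^\top PV\preceq I\), so that \(\|V\|\le Q^{9/2}\). Put
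\[
A=V^\top(P-\alpha I)V,\qquad g_z(y)=V^\top\big(\Phi(z+Vy)-\Phi(z)\big),\qquad f_z(y)=g_z(y)-Ay .
\]
Let \(r_n/2\le r\le3dr_0\), let \(y,y'\in B_r[0]\), and put \(w=V(y-y')\). Replacing \(\Phi\) by \(\Phi_{s'}\) shows that, up to an error of at most \(4s'\sqrt d\,\|w\|\), the number \(\langle f_Z(y)-f_Z(y'),y-y'\rangle\) equals
\[
\int_0^1\big\langle\big(P_{s'}(Z+Vy'+\theta w)-P\big)w,w\big\rangle\,d\theta .
\]
The integrand is bounded by \(3\|w\|^2\). By (1), removing the shift \(Vy'+\theta w\) changes its expected absolute value by at most \(12Q^{27/2}r^3/\tau\).

Put \(v=P^{1/2}w\), so that \(\|v\|\le2r\). Since \(\mathbb E[X\mid Y]=I\), the expected absolute value without the shift is
\[
\mathbb E\big[\,|\langle(X^{1/2}-I)v,(X^{1/2}+I)v\rangle|\ \big|\ Y\big]\le2\delta\|v\|^2\le8\delta r^2 .
\]
Because \(s'/r\le\Lambda^{-n/2}\) and \(r/\tau\le6dQ^5\Lambda^{-n/2}\), the two errors together are at most \(r^2/Q\). Thus, conditionally on \(Y\), Lemma 2.4 applies to \(f_Z\) with this \(\beta\), with \(\bar r=3dr_0\), and with
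\[
\ell=\lceil\log_2(\bar r/r_n)\rceil\le C\Lambda^2\ln\Lambda .
\]

*Step 2: the metric.* Call a round of (i) accurate if \(\widehat A=\operatorname{sym}J_V(Z,r_0)+\alpha V^\top V\) differs from \(V^\top PV\) by at most \(1/8\) in norm. The difference is the matrix \(\operatorname{sym}M_{r_0}\) of \(f_Z\). So, as long as \(V^\top PV\preceq I\), a round is inaccurate with conditional probability at most \(16\beta d^2\).

In an accurate round,
\[
V^\top PV\preceq\widehat A+\tfrac18I\preceq V^\top PV+\tfrac14I .
\]
Hence the update preserves \(V^\top PV\preceq I\), and it replaces the least eigenvalue \(a\) of \(V^\top PV\) by a number \(a_+\) with \(1/a_+\le1+1/(4a)\). Initially \(V^\top PV\preceq I\) and \(1/a\le4Q^9\). Therefore, except with conditional probability \(112\Lambda d^2\beta\), step (i) ends with
\[
\tfrac12I\preceq V^\top PV\preceq I,\qquad\text{and hence}\qquad\|V^{-1}\|\le3.\tag{8}
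\]

*Step 3: a measure of nonlinearity.* Fix a final matrix \(V\) satisfying (8). Let \(W_z\) be the skew matrix that Lemma 2.4 associates with \(f_z\), and put \(e_z(y)=\|f_z(y)-W_zy\|\). Let \(a_j(z)\) be the mean of \(e_z/r_j\) over \(B_{(d+2)r_j}[0]\). Define
\[
\Theta(z)=r_0^{-1}\sum_{i,\pm}e_z(\pm r_0e_i)+d^2a_0(z)+\sum_{j<n}a_j(z).
\]
This function is determined by \(Y\) and the samples of step (i), and does not otherwise involve \(p\). For \(Z\sim\mathcal N(Y,\tau^2I)\) drawn independently of those samples, Lemma 2.4 gives
\[
\mathbb E[\Theta(Z)\mid Y,V]\le C\beta d^2(\ell+d)(n+d^2)\le C\beta\Lambda^6\ln\Lambda.\tag{9}
\]

*Step 4: the Newton steps.* Condition on everything except \(\omega\) and the \(\omega_j\). Assume (8) and \(\|Y'-u^*\|\le Qs'\). We claim that the cycle fails with probability at most \(C\Lambda\Theta(Y')\). We may suppose that \(\Theta(Y')\le1\). Drop the subscript \(z=Y'\) and put \(J^*=A+W\).

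First we show that \(\|J^*v\|\ge1/4\) for every unit vector \(v\). If \(\alpha\|Vv\|^2\le1/4\), then (8) gives \(\langle J^*v,v\rangle\ge1/4\).

Otherwise \(\|Vv\|>Q^{9/2}/2\). Put \(y=r_0v/(2\sqrt d)\), so that \(\|Vy\|\le1\). By (5) and (8),
\[
\|g(y)\|\ge\tfrac13\big(Q^{-4}\|Vy\|-4Qs'\big)\ge\tfrac19Q^{1/2}\|y\|.
\]
The map \(\tilde g=g-W\) is monotone, and \(\|\tilde g(\pm r_0e_i)\|\le2r_0\). Choose \(y'=\pm r_0e_i\) with \(\langle\tilde g(y),y'\rangle\ge r_0\|\tilde g(y)\|/\sqrt d\). Then
\[
\frac{r_0}{2\sqrt d}\|\tilde g(y)\|\le\langle\tilde g(y),y'-y\rangle\le\langle\tilde g(y'),y'-y\rangle\le3r_0^2 .
\]
So \(\|\tilde g(y)\|\le12d\|y\|\), and \(\|J^*v\|\ge Q^{1/2}/9-12d-1\ge1/4\).

Next, describe a point \(u\) by its coordinate \(V^{-1}(u-Y')\). Let \(b_j\) and \(y_j\) be the coordinates of \(v_j\) and \(z_j\). We have \(\|b_0\|\le r_0\). Each point used to form \(J\) has a coordinate that is uniform on a ball of radius \(dr_0\) inside \(B_{(d+2)r_0}[0]\). The volume ratio of these balls is less than \(8\), so \(\mathbb E\|J-J^*\|\le16da_0\). Except with probability \(C\Lambda d^2a_0\), we therefore have
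\[
\|J-J^*\|\le\frac1{50d\Lambda},\qquad\|J^{-1}\|\le5 .
\]

Suppose that \(\|b_j\|\le r_j\). Then \(\|y_j\|\le2dr_j\), and the same volume comparison gives \(e(y_j)\le r_j/(25\Lambda)\), except with probability \(C\Lambda a_j\). In the identity
\[
b_{j+1}=J^{-1}\big[(J-J^*)y_j-(g(y_j)-J^*y_j)-V^\top(\Phi(Y')-p)\big],
\]
each of the three terms in brackets then has norm at most \(r_j/(25\Lambda)\). Thus \(\|b_{j+1}\|\le r_{j+1}\). If no exceptional event occurs, we obtain
\[
\|\Phi(v_n)-p\|\le2(Q^{9/2}r_n+Qs')\le t_{k+1}.
\]
This proves the claim.

*Step 5: conclusion.* We have \(\mathbb P(\|Y'-u^*\|>Qs')\le1/Q\). Consider the variable equal to \(\min\{1,C\Lambda\Theta(Y')\}\) when (8) holds, and to zero otherwise. It is a function of \((Y,Y')\) and of the independent Gaussian noises of step (i). By Lemma 2.3, replacing \(Y'\) by \(Z\) changes its mean by at most \(\sqrt{\Delta_k}\). By Step 2 and (9), the failure probability is at most
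\[
2/Q+\sqrt{\Delta_k}+C\Lambda^7\ln\Lambda\ \mathbb E\beta .
\]
Now use (7). \(\square\)

We can now prove the main result.

**Theorem 2.6.** *Let \(\Phi:\mathbb R^d\to\mathbb R^d\) be monotone and 2-Lipschitz. Let \(p\) have density at most \(\sigma^{-d}\), where \(0<\sigma\le1\), and let \(E\) be the event that \(\Phi(u)=p\) is solvable in \(B_1[0]\). Then:*

*(a) On \(E\), Algorithm 1.3 returns an \(\varepsilon\)-solution.*

*(b) With an absolute constant \(C\), its cost satisfies*
\[
\mathbb E[N\mathbf 1_E]\le C\Big(\big(d\ln(2/\sigma)\big)^{23}+\frac{\lambda}{\ln\lambda}\Big).\tag{10}
\]

*Proof.* (a) This follows from the last line of the algorithm and Lemma 2.1.

(b) A cycle costs at most \(C\Lambda^2\) if it succeeds and at most \(C\Lambda^4\ln\Lambda\) if it fails. The second bound also covers the initial call of Cut. The final call costs at most \(Cd^2\lambda\), so \(N\le C\Lambda^{26}\) in all cases.

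By Lemma 2.2, the nonregular part of \(E\) contributes at most \(C\Lambda^{26}/Q\le C\). The same holds for the regular part if its probability is below \(1/Q\).

Otherwise, condition on regularity. Since \(t_{m+1}\le\varepsilon\), the final call of Cut is not made. By Lemma 2.5 and the Cauchy–Schwarz inequality, the expected number of failures is at most
\[
C\Lambda^{15/2}\ln\Lambda\,\big(\sqrt{44m\Lambda}+m/Q\big)\le C\Lambda^{37/2}\ln\Lambda .
\]
The expected cost is thus at most \(Cm\Lambda^2+C\Lambda^{45/2}\ln^2\Lambda\le C\Lambda^{23}\). The minimality of \(\Lambda\) gives (10). \(\square\)

For a contraction, the dependence on the dimension can be made almost linear.

**Theorem 2.7.** *Let \(\Phi=I-S\), where \(S:\mathbb R^d\to\mathbb R^d\) is \(\gamma\)-Lipschitz, \(\gamma<1\) and \(S(0)=0\). Let \(p\sim\mathcal N(0,I)\). Then Algorithm 1.4 returns a \(\rho^m\)-solution \(u_m\), and*
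\[
\mathbb EN\le3m+C_\gamma\,dL^2\rho^{-2}\ln(1/\rho),\qquad L=\lceil\log_2(md)\rceil+1.\tag{11}
\]

*Proof.* In this proof, constants may depend on \(\gamma\). The inverse \(\Psi=\Phi^{-1}\) is \(\kappa\)-Lipschitz. It is strongly monotone with constant \(1/2\), because \(S\) is nonexpansive. Put \(u^*=\Psi(p)\).

By construction, \(\|u_k-u^*\|\le t_k\) for all \(k\), which gives the stated accuracy. The start has expected cost at most \(CL\). It remains to show that the expected number of rejections is at most \(CdL^2/\rho^2\).

*Step 1: comparison matrices.* Write \(p=\mathsf B_1\) for a Brownian motion \(\mathsf B\) independent of the \(\xi_k\), and put
\[
M(s)=\Psi_s'(\mathsf B_{1-s^2}),\qquad0<s\le1 .
\]
As \(s\) decreases, this is the martingale of conditional expectations of \(\Psi'(p)\). We have \(\|M(s)\|\le\kappa\) and \(\|M(s)^{-1}\|\le2\). By orthogonality, the expected squared Frobenius norms of its increments over nonoverlapping intervals sum to at most \(\kappa^2d\).

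Put \(M_k=M(\rho^k)\) and \(\eta_k=(u_k-u^*-M_kg_k)/t_k\). We claim that
\[
\sum_{k<m}\mathbb E\|\eta_k\|^2\le CdL^2.\tag{12}
\]

*Step 2: proof of (12).* Fix \(k\), and write \(b=u_k-u^*\), \(\tau=\sqrt L\,t_k\) and
\[
\varphi(x)=x-M_k\big(\Phi(u^*+x)-p\big).
\]
Then \(\|\varphi(x)\|\le3\kappa\|x\|\), and \(t_k\eta_k\) is the mean of the two vectors \(\varphi(b\pm\tau\xi_k)\).

Condition on \(\mathsf B\) and the past. The density of \(\mathcal N(b,\tau^2I)\) relative to \(\mathcal N(0,\tau^2I)\), at the point \(b+\tau\xi\), is
\[
\exp\big(\langle b,\xi\rangle/\tau+\|b\|^2/(2\tau^2)\big).
\]
Since \(\|b\|^2\le\tau^2/L\), it exceeds \(e^3\) with probability at most \(e^{-2L}\). Using the Cauchy–Schwarz inequality on that event, we obtain
\[
t_k^2\,\mathbb E\|\eta_k\|^2\le e^3\,\mathbb E\|\varphi(\tau\xi)\|^2+Cd\tau^2e^{-L}.\tag{13}
\]

Put \(y=\tau M_k^{-1}\xi\). Since \(p+y=\Phi(\Psi(p+y))\), we have
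\[
\|\varphi(\tau\xi)\|\le2\kappa\|\Psi(p+y)-\Psi(p)-M_ky\|.
\]
Let \(s=\rho^k\), \(s'=64^{-L}s\) and \(p'=\mathsf B_{1-s'^2}\). Replacing \(\Psi\) and \(p\) by \(\Psi_{s'}\) and \(p'\) causes a mean square error of at most \(Cds'^2\). The vector inside the last norm then becomes
\[
\int_0^1\big(\Psi_{s'}'(p'+\theta y)-M_k\big)y\,d\theta .
\]
Given \(\xi\) and the path up to time \(1-s^2\), the quantities \(y\) and \(M_k\) are fixed, and \(p'\) is Gaussian with covariance \((s^2-s'^2)I\). By (1), removing the shift \(\theta y\) changes the mean square of the integrand by at most \(C\|y\|^3/s\). Averaging over \(\xi\) gives
\[
\mathbb E\|\varphi(\tau\xi)\|^2\le C\tau^2\,\mathbb E\|M(s')-M(s)\|_F^2+Cd^{3/2}\tau^3/s+Cds'^2 .
\]
Since \(2^L\ge md\), this and (13) yield
\[
\mathbb E\|\eta_k\|^2\le CL\big(\mathbb E\|M(64^{-L}\rho^k)-M(\rho^k)\|_F^2+1/m\big).
\]
Each scale lies in at most \(6L+1\) of the intervals \([64^{-L}\rho^k,\rho^k]\). Summation proves (12).

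*Step 3: counting rejections.* For the single block of generation \(L-1\), put \(X_K^*=M_0\). For any other block, put \(X_K^*=M_{\min K}-M_{\min K'}\), where \(K'\) is its parent. Then \(\sum_{K\ni k}X_K^*=M_k\). Within one generation below the top, the nonzero \(X_K^*\) are martingale increments over nonoverlapping intervals. So the potential
\[
\Pi=\sum_K\|X_K-X_K^*\|_F^2
\]
has an initial value \(\Pi_0\) with \(\mathbb E\Pi_0\le\kappa^2dL\).

At a rejection, \(\|v_k-u^*\|>2\rho't_k\) and \(\|u_{k+1}-u^*\|\le\rho't_k/2\). The unit vector \(e\) along \(v_k-u_{k+1}\) therefore satisfies \(\langle e,v_k-u^*\rangle\ge\rho't_k\). Hence
\[
\Big\langle e,\sum_{K\ni k}(X_K^*-X_K)g_k\Big\rangle\ge(\rho'-\|\eta_k\|)t_k .
\]
Also \(\|g_k\|\le2t_k(1+\|\eta_k\|)\). With \(\theta=\rho'/(16L)\), the update changes \(\Pi\) by at most
\[
-2\theta(\rho'-\|\eta_k\|)+8L\theta^2(1+\|\eta_k\|^2)\le-\theta\rho'+3\theta\|\eta_k\|^2/\rho'.
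\]
Since \(\Pi\ge0\), the number of rejections is at most
\[
\Big(16L\Pi_0+3\sum_k\|\eta_k\|^2\Big)\big/\rho'^2 .
\]
Taking expectations and using (12) completes the proof. \(\square\)

## 3. Optimality analysis

The next two theorems apply to every method in the sense of Definition 1.2. In each proof we choose the operator at random and average, so the random numbers of the method may be fixed.

**Theorem 3.1.** *For each \(\gamma\in(0,1)\) there are \(c,\lambda_0>0\) with the following property. Let \(d\ge1\), \(\lambda\ge\lambda_0\) and \(p\sim\mathcal N(0,I)\). For every method there is a \(\gamma\)-Lipschitz map \(S\) with \(S(0)=0\) such that, for \(\Phi=I-S\), the probability of returning an \(\varepsilon\)-solution at cost at most*
\[
c\lambda/\ln(2+\lambda/d)
\]
*is at most \(1/4\).*

*Proof.* Put
\[
m=\lfloor c_1\lambda/\ln(2+\lambda/d)\rfloor,\quad d'=\min\{d,m\},\quad q=\lceil2^{15}\gamma^{-2}m/d'\rceil,\quad\ell_k=q^{-2(k-1)}.
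\]
For small \(c_1\) and large \(\lambda_0\), we have \(m\ge8\) and \(\varepsilon/(1-\gamma)\le\ell_m\). Assign the level \(k\in\{1,\dots,m\}\) to the coordinate \(i(k)=\lceil kd'/m\rceil\). Each coordinate receives at most \(2m/d'\) levels.

*Step 1: the operator.* The cells of level \(k\) are the intervals between consecutive points of \(\ell_k\mathbb Z\). Give every cell \(K\) an independent coefficient \(a_K\), uniform on \([-1,1]\). Put \(Z_k=\{y:\operatorname{dist}(y,\ell_k\mathbb Z)\le\ell_k/q\}\).

On a cell \(K\) of level \(k\), put \(\phi_k=0\) if \(K\subseteq Z_j\) for some \(j<k\) with \(i(j)=i(k)\). Otherwise put
\[
\phi_k(y)=\frac\gamma3\,a_K\min\{\operatorname{dist}(y,\ell_k\mathbb Z),\ell_k/q\}.
\]
Let \(\psi_i(y)=y+\sum_{i(k)=i}\phi_k(y)\). Almost everywhere, at most one \(\phi_k\) in this sum has nonzero slope, so \(|\psi_i'-1|\le\gamma/3\). With \(b=\gamma/2\) and the convention \(u_0=0\), define
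\[
\Phi(u)_i=\psi_i^{-1}(u_i)-bu_{i-1}.
\]
Then \(S=I-\Phi\) is \(\gamma\)-Lipschitz and \(S(0)=0\).

The solution satisfies \(u_i^*=\psi_i(y_i)\), where \(y_i=p_i+bu_{i-1}^*\). Thus
\[
u_i^*=\sum_{j\le i}b^{i-j}p_j+\sum_{i(l)\le i}b^{i-i(l)}\phi_l(y_{i(l)}).
\]
Let \(u^{(k)}\) be obtained by keeping only the levels \(l\le k\) in the last sum.

Call level \(k\) *good* if \(y_{i(k)}\notin Z_j\) for all \(j\le k\) with \(i(j)=i(k)\). Since \(p_i\) is independent of \(u_{i-1}^*\), the density of \(y_i\) modulo 1 is at most 2. So a level fails to be good with probability at most \(8m/(qd')\le1/32\). With probability at least \(7/8\), at least \(3m/4\) levels are good.

*Step 2: what an evaluation reveals.* The cell \(K_k\) of level \(k\) containing \(y_{i(k)}\) is determined by \(p\) and the earlier levels. We can therefore generate the coefficients by first drawing a background array, and then successively replacing the coefficient of \(K_k\) by a fresh uniform variable \(A_k\).

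Let \(\mathcal F_k\) be generated by \(p\), the background and \(A_1,\dots,A_k\). Let \(\Phi^{[k]}\) be the operator after \(k\) replacements. Goodness of level \(k\) is \(\mathcal F_{k-1}\)-measurable.

Call \(z\) *close at level \(k\)* if \(|z_{i(k)}-u^{(k-1)}_{i(k)}|\le2\ell_k\). The *depth* of \(z\) is the largest such \(k\), or \(0\) if there is none. Every \(\varepsilon\)-solution has depth \(m\).

The functions \(\phi_l\) with \(l\ge k\) vanish at the ends of \(K_k\). Hence \(\psi_{i(k)}(K_k)\) is an interval of length at most \(2\ell_k\) that contains \(u^{(k-1)}_{i(k)}\). If \(z\) has depth at most \(k\), it follows that \(\psi_{i(l)}^{-1}(z_{i(l)})\notin K_l\) for all \(l>k\), and so \(\Phi(z)=\Phi^{[k]}(z)\).

If \(z\) is close at level \(k\) and \(i=i(k)\), then for every \(j<k\),
\[
|z_i-u_i^{(j)}|\le2\sum_{j<l\le k}b^{i-i(l)}\ell_l\le4b^{i-i(j)-1}\ell_{j+1}.\tag{14}
\]
Suppose that \(z\) is \(\mathcal F_{j-1}\)-measurable and level \(j\) is good. Given \(\mathcal F_{j-1}\), the variable \(u_i^{(j)}\) is uniform on an interval of length \(2\gamma b^{i-i(j)}\ell_j/(3q)\). So (14) has conditional probability at most \(24/(\gamma^2q)\le2^{-10}\).

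*Step 3: counting.* Count the output as one more evaluation point. Suppose that depth \(m\) is reached within \(m/4\) points. Record the running maxima of the depths until then, \(0=k_0\le k_1\le\dots\le k_t=m\). There are at most \(4^m\) such records.

Fix one record, and simulate the method by answering its \(r\)-th request with \(\Phi^{[k_r]}\). The \(r\)-th simulated point is \(\mathcal F_{k_{r-1}}\)-measurable. If the fixed record is the true one, then the simulation is the true run, and this point satisfies (14) with \(i=i(k_r)\) whenever \(k_{r-1}<j<k_r\).

At least \(3m/4\) levels \(j\) are of this kind, and the event at level \(j\) is \(\mathcal F_j\)-measurable. Multiply its indicator by \(2^{10}\) when \(j\) is good. By successive conditioning, the product of these factors has mean at most 1. So the probability that all these events occur, with at least \(m/2\) of their levels good, is at most \(2^{-5m}\).

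Therefore the probability of success at cost at most \(m/4-1\) is at most \(1/8+4^m2^{-5m}\le1/4\). \(\square\)

**Theorem 3.2.** *Let \(\varepsilon\le\sigma\le(2d)^{-32}\), and let \(p\) be uniform on \([0,\sigma]^d\). Consider a method that returns an \(\varepsilon\)-solution for every monotone 2-Lipschitz \(\Phi\) whenever \(E\) holds. Then there is such a \(\Phi\) for which \(E\) always holds and*
\[
\mathbb EN\ge\frac{d\ln(1/\sigma)}{32\ln(2d)}.
\]

*Proof.* Put \(\eta=3d\sigma\). Choose \(a\) uniformly from \(3\eta\mathbb Z^d\cap[0,1/(2\sqrt d)]^d\), a set with at least \(\sigma^{-d/2}\) points. Let \(\Phi(u)\) be the projection of \(u-a\) onto \(\{x:\|x\|_1\le\eta\}\). This is case 2 of Section 1 with \(G=\partial(\eta\|\cdot-a\|_\infty)\).

The solution \(a+p\) lies in \(B_1[0]\). An \(\varepsilon\)-solution \(u\) has \(\|\Phi(u)\|_1<\eta\), so \(\|u-a\|_1<\eta\), and \(u\) determines \(a\).

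We encode the answers of a run. If \(\|u-a\|_1\le\eta\), then \(a\) is the grid point nearest to \(u\), and we record an empty list. Otherwise
\[
\Phi(u)=\sum_{v\in\{\pm e_1,\dots,\pm e_d\}}(\langle v,u-a\rangle-\theta)_+\,v,
\]
where \(\theta>0\) makes the coefficients sum to \(\eta\). Call \(v\) active if its coefficient is positive.

Keep a partition of the \(2d\) vectors \(v\), initially into singletons, such that the differences \(\langle v-v',a\rangle\) are known within each class. Record one active vector from each class that contains one, and merge these classes. For two recorded vectors, \(\langle v-v',a\rangle\) is the unique element of \(3\eta\mathbb Z\) within \(\eta\) of \(\langle v-v',u\rangle\). So all differences in the merged class are known. This class contains every active vector, so the differences and the sum \(\eta\) determine \(\Phi(u)\).

A list of \(k\) vectors lowers the number of classes by \(k-1\). With separators, a run of cost at most \(n\) is thus a word of length at most \(2n+2d\) in \(2d+1\) letters. For fixed \(p\), the word determines the output and hence \(a\). Therefore
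\[
\mathbb P(N\le n)\le(2d+1)^{2n+2d+1}\sigma^{d/2}.
\]
For \(n=d\ln(1/\sigma)/(16\ln(2d))\), this is at most \(1/2\). \(\square\)

Putting the upper and lower bounds together gives the following.

**Corollary 3.3.** *(a) Let \(\sigma\le(2d)^{-32}\) and \(\varepsilon\le\sigma^2\). Among methods that are correct on \(E\), let \(\mathsf C\) be the optimal worst-case value of \(\mathbb E[N\mathbf 1_E]\) over the operators and distributions of Theorem 2.6. With absolute constants,*
\[
c\Big(\frac{d\ln(1/\sigma)}{\ln(2d)}+\frac\lambda{\ln\lambda}\Big)\le\mathsf C\le C\Big(\big(d\ln(1/\sigma)\big)^{23}+\frac\lambda{\ln\lambda}\Big).
\]

*(b) Fix \(\gamma\in(0,1)\), and let \(\lambda\ge\max\{\lambda_0,\ln d\}\). Let \(\mathsf C_\gamma\) be the optimal worst-case expected cost of finding an \(\varepsilon\)-solution in the setting of Theorem 2.7. With constants depending only on \(\gamma\),*
\[
\frac{c\,\lambda}{\ln(2+\lambda/d)}\le\mathsf C_\gamma\le\frac{C\,\lambda}{\ln\big(2+\lambda/(d\ln^2\lambda)\big)} .
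\]
*The two sides have the same order if \(\lambda\le d\) or \(\lambda\ge d\ln^3(2d)\).*

*Proof.* (a) Theorems 2.6 and 3.2 give everything except the second term on the left. For that term, rescale Theorem 3.1 with \(\gamma=1/2\) so that \(p\sim\mathcal N(0,\sigma^2I)\). This replaces \(\lambda\) by \(\ln(\sigma/\varepsilon)\ge\lambda/2\). Since \(\|u^*\|\le2\|p\|\), we have \(\mathbb P(E)\ge3/4\). So, with probability at least \(1/2\), both \(E\) and \(N\ge c\lambda/\ln\lambda\) hold. Bounded values of \(\lambda\) are covered by the first term.

(b) The lower bound follows from Theorem 3.1. Put \(x=\lambda/(d\ln^2\lambda)\). If \(x\ge16\), use (11) with \(\rho=x^{-1/4}\) and \(m=\lceil\lambda/\ln(1/\rho)\rceil\). Then \(L\le C\ln\lambda\), and the expected cost is at most
\[
C\lambda/\ln x+C\lambda x^{-1/2}\ln x\le C\lambda/\ln x .
\]
If \(x<16\), the iteration \(u\mapsto Su+p\) has expected cost at most \(C(\lambda+\ln d)\le C\lambda\).

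Finally, both sides have order \(\lambda\) when \(\lambda\le d\). When \(\lambda\ge d\ln^3(2d)\), we have \(\ln\lambda\le C(\lambda/d)^{1/3}\), and so \(x\ge c(\lambda/d)^{1/3}\). \(\square\)

**Remark 3.4.** In the setting of [17], an \(\varepsilon\)-solution \(u\) satisfies \(\|Ru-x^*\|\le\varepsilon/(\mu(1-\gamma))\). The error estimates for (3) and for the S-iteration give a cost of order \(\lambda\) for fixed \(\gamma\), with a coefficient that tends to infinity as \(\gamma\to1\). Estimate (10) holds uniformly up to and including \(\gamma=1\), and its additive term stays polynomial in \(d\) even if \(\sigma\) is exponentially small in \(d\). For fixed \(\gamma\), Corollary 3.3(b) shows that the order \(\lambda\) is optimal until \(\lambda\) reaches \(d\), and is beaten once \(\lambda/(d\ln^2\lambda)\) is large.

**Remark 3.5.** The results concern random right-hand sides in finite dimension, and give no speed-up for a prescribed \(p\). The exponent 23 has not been optimized, and Algorithm 1.3 is intended as a complexity result rather than a practical scheme. We do not know whether the additive term in (10) can be made almost linear in \(d\ln(1/\sigma)\).

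The last example shows that Theorem 2.6 also reaches inclusions with no smallness condition on \(F+T\), provided that \(G\) is shifted at random.

**Example 3.6.** Let \(A=F+T\) be monotone and Lipschitzian on \(H\), scaled to have Lipschitz constant at most 1. Put \(G_1=I-(I+G)^{-1}\) and
\[
\Phi(x,v)=\tfrac12\big(Ax+G_1(x+v),\ v-G_1(x+v)\big).
\]
This map is 2-Lipschitz on \(\mathbb R^{2d}\). Write \(\Delta\) for increments between two points. Since \(G_1\) is firmly nonexpansive,
\[
2\langle\Delta\Phi,(\Delta x,\Delta v)\rangle\ge\|\Delta G_1-\Delta v\|^2\ge0,
\]
so \(\Phi\) is monotone. The equation \(2\Phi(x,v)=(p,p')\) holds for some \(v\) exactly when
\[
p\in Fx+Tx+G(x+p').
\]
Hence (10) applies in dimension \(2d\) whenever \(\frac12(p,p')\) has density at most \(\sigma^{-2d}\), with \(E\) the event that a solution \((x,v)\) lies in the unit ball. Taking \(G\) to be a normal cone covers Lipschitzian monotone variational inequalities with a random tilt and a random translation of the constraint set.
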